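\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{introgeneral}{Theorem \ref{thm:general}}
\newtheorem*{introchi}{Theorem \ref{thm:chi}}
\newtheorem*{introlong}{Theorem \ref{thm:long}}
\newtheorem*{introwide}{Theorem \ref{thm:wide}}

\title[Random real chain complexes of arbitrary length]{The homology of random real chain complexes of arbitrary length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the random chain complexes of real vector spaces introduced by Ababneh and Kahle, defined by a positive density. For every length and every choice of dimensions, we determine which Betti vectors occur with positive probability. Each Betti number is a rounding of an explicit rational number. It follows that the Ababneh--Kahle conjecture on total homology holds for lengths at most $6$ and fails for every greater length. For the Gaussian density, even length and spaces of equal dimension $m$, we go on to find where the homology is likely to be. If $m$ is fixed and the length grows, then $\lfloor m/2\rfloor$ classes stay near each end of the complex. If the length is fixed and $m$ grows, then the law concentrates on at most two Betti vectors, with the larger Betti numbers in the outermost even degrees.
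\end{abstract}

\maketitle

\section{Introduction}

A recurring observation in stochastic topology is that homology tends to vanish once the simplest obstructions are gone. Well-known instances are the vanishing thresholds for random $2$-complexes \cite{LM} and random flag complexes \cite{Ka}. Random chain complexes allow one to test this principle without any underlying space. Over finite fields, they were investigated by Ginzburg and Pasechnik \cite{GP} and by Catanzaro and Zabka \cite{CZ}.

Ababneh and Kahle \cite{AK} defined a model over $\R$ by conditioning a sequence of random matrices to form a complex
\[0\leftarrow A_0\xleftarrow{d_1}A_1\xleftarrow{d_2}\cdots\xleftarrow{d_n}A_n\leftarrow0 .\]
Write $a_i=\dim A_i$, with $a_i=0$ for $i<0$ and $i>n$. Let $\beta_i$ be the Betti numbers and $\chi=\sum(-1)^ia_i$. They proved that $\sum\beta_i=|\chi|$ almost surely in three cases: when $n\le2$, when all the $a_i$ are equal, and when $n=3$ and
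\begin{equation}\label{eq:local}
a_i\le a_{i-1}+a_{i+1}\qquad(0\le i\le n).
\end{equation}
In the first two cases they listed the Betti vectors that occur. They conjectured that \eqref{eq:local} suffices for every $n$. They also asked when the Betti vector is deterministic, whether it can be computed efficiently, and whether it is small in other norms.

We treat all lengths and dimensions. For a set of degrees $I\subseteq\{0,\dots,n\}$, write $x(I)=\sum_{i\in I}x_i$, and let $N(I)$ be the set of degrees $k$ with $k-1\in I$ or $k+1\in I$. Put $x_+=\max(x,0)$, and define
\[
\delta(I)=a(I)-a(N(I)),\qquad \Phi(t)=\max_I\bigl(\delta(I)-t|I|\bigr),
\]
\begin{equation}\label{eq:theta}
\theta_i=\left(\max_{I\ni i}\ \min_{J\subseteq I\setminus\{i\}}\frac{\delta(I)-\delta(J)}{|I|-|J|}\right)_+ .
\end{equation}
In \eqref{eq:theta}, $I$ runs over sets of degrees with the same parity as $i$. Call a vector \emph{feasible} if it is the Betti vector of some complex with dimensions $\vec a$. The model is recalled in Section \ref{sec:model}; its density is assumed positive throughout. Our results are as follows.

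\begin{introgeneral}
Let $n$ and $\vec a$ be arbitrary. For a feasible vector $\vec b$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\prob(\vec\beta=\vec b)>0$.
\item[(ii)] $\vec b$ minimizes $\sum b_i^2$ among feasible vectors.
\item[(iii)] $\sum_i(b_i-t)_+=\Phi(t)$ for every integer $t\ge0$.
\end{enumerate}
The values taken by $\beta_i$ with positive probability are exactly $\lfloor\theta_i\rfloor$ and $\lceil\theta_i\rceil$.
\end{introgeneral}

This answers the three questions above. The Betti vector is deterministic if and only if $\vec\theta$ is integral. It almost surely minimizes all $L_p$ norms, $1\le p\le\infty$, at once. Both $\vec\theta$ and a Betti vector of positive probability can be computed with $O(n)$ arithmetic operations.

The conjecture is settled by the next theorem. Let $\delta_{\rm even}$ and $\delta_{\rm odd}$ be the maxima of $\delta$ over sets of even degrees and over sets of odd degrees, the empty set included.

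\begin{introchi}
Almost surely $\sum\beta_i=|\chi|+2\min(\delta_{\rm even},\delta_{\rm odd})$. This equals $|\chi|$ if $\vec a$ is unimodal, or if $n\le6$ and \eqref{eq:local} holds. For every $n\ge7$ there are positive dimensions satisfying \eqref{eq:local} for which it exceeds $|\chi|$.
\end{introchi}

Many Betti vectors can have positive probability, and a dimension count cannot tell which of them are likely. Suppose that $n$ is even and every $a_i=m$, and write
\[m=q(n/2+1)+s,\qquad 0\le s\le n/2.\]
It is shown in \cite{AK} that the odd Betti numbers vanish, that $s$ of the even ones equal $q+1$ and the rest equal $q$, and that all $\binom{n/2+1}{s}$ placements occur. For the Gaussian density we show that these placements are far from equally likely.

\begin{introlong}
Fix $m\ge1$ and put $p=\lfloor m/2\rfloor$. For a Gaussian complex of even length $n\ge2m$ with every $a_i=m$, let $h_1<\dots<h_m$ be the degrees with nonzero homology. As $n\to\infty$, the vectors
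\[(h_1,\dots,h_p)\quad\text{and}\quad(n-h_m,\dots,n-h_{m-p+1})\]
converge jointly in law to two independent, identically distributed vectors with exponential tails. If $m$ is odd, then $h_{p+1}/n$ converges jointly with them to an independent uniform variable on $[0,1]$.
\end{introlong}

\begin{introwide}
Fix an even $n\ge2$. There is $c>0$ such that, for all large $m$, the following holds with probability at least $1-e^{-cm}$ for a Gaussian complex with every $a_i=m$. The even degrees with Betti number $q+1$ are the first $s_1$ and the last $s_2$ even degrees, where $\{s_1,s_2\}=\{\lfloor s/2\rfloor,\lceil s/2\rceil\}$. If $s$ is odd, the two choices are equally likely.
\end{introwide}

Geometrically, Theorem \ref{thm:general} picks out the components of largest dimension in the variety of complexes, and the last two theorems compare their volumes. The list of all components is well known; see \cite{DCS} and \cite[Lemma 2.1]{FR}. Pepin Lehalleur and Rim\'anyi \cite{PR} studied the components of largest dimension for sequences of matrices whose full product is zero, which is the same variety when $n=2$.

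Once the dimension is written in terms of a sum of squares, the optimization in Section \ref{sec:general} is an instance of the theory of lexicographically optimal bases and decreasing minimization, due to Fujishige \cite{Fu} and to Frank and Murota \cite{FM}. We adapt their ideas and give direct proofs. In Section \ref{sec:equal} we compare volumes by exchanging singular values between two complexes. The idea of doing this after a shift, in order to obtain strict log-concavity, is inspired by Sheffield's cluster swapping for random surfaces \cite{Sh}.

\section{The model}\label{sec:model}

We recall the definition from \cite{AK}, and then compute the Gaussian volume of each rank stratum.

\subsection{Rank strata and their dimensions}

Let $A_i=\R^{a_i}$, and let $M(\vec a)$ be the set of chain complexes, inside the Euclidean space of all sequences $(d_1,\dots,d_n)$. Give $M(\vec a)$ the Hausdorff measure of its own dimension. Let $f$ be a positive density on the ambient space whose integral over $M(\vec a)$ is finite. A \emph{random chain complex} has density proportional to $f$ on $M(\vec a)$. It is \emph{Gaussian} if $f$ is the standard normal density.

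Let $P(\vec a,\vec r)$ be the stratum where $\rk d_i=r_i$, and set $r_0=r_{n+1}=0$. On this stratum
\[\beta_i=a_i-r_i-r_{i+1},\]
so ranks and Betti numbers determine each other. The stratum is nonempty exactly when all $r_i$ and $\beta_i$ are nonnegative. It is then a manifold of dimension
\[d(\vec a,\vec r)=\sum_{i=1}^nr_i(a_{i-1}+a_i-r_{i-1}-r_i);\]
see \cite{DCS} and \cite[Propositions 2.1 and 2.2]{AK}. A special case of the next identity appears in the proof of \cite[Theorem 4.3]{AK}.

\begin{lemma}\label{lem:squares}
We have $2d(\vec a,\vec r)=\sum a_i^2-\sum\beta_i^2$. Hence the Betti vectors of positive probability are the feasible vectors with the least sum of squares.
\end{lemma}

\begin{proof}
Expanding gives
\[\sum_i(a_i-r_i-r_{i+1})^2=\sum_ia_i^2-2\sum_ir_i(a_{i-1}+a_i)+2\sum_ir_i(r_{i-1}+r_i).\]
There are finitely many strata, and a stratum has positive measure exactly when its dimension is maximal.
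\end{proof}

\subsection{Singular values}

Let $\sigma_{i1},\dots,\sigma_{ir_i}$ be the nonzero singular values of $d_i$. We call the numbers $(-1)^i\sigma_{ij}^2$, listed in decreasing order, the \emph{particles} of $d_i$. For each degree $i$ form a list $z^{(i)}\in\R^{a_i}$. It consists of the particles of the even-indexed map among $d_i,d_{i+1}$, then $\beta_i$ zeros, and then the particles of the odd-indexed map. Put
\[D(z)=\prod_{j<k}(z_j-z_k)_+,\qquad \mu(dx)=|x|^{-1/2}e^{-|x|/2}\,dx .\]
Let $D_*(z)$ be the same product with the pairs $z_j=z_k=0$ left out. Define
\begin{equation}\label{eq:Z}
Z(\vec\beta)=\int\prod_{i=0}^nD_*(z^{(i)})^{1/2},
\end{equation}
where each particle is integrated against $\mu$ over its half-line. The positive parts in $D_*$ enforce the ordering.

\begin{prop}\label{prop:volume}
The integral of the standard normal density over a nonempty stratum $P(\vec a,\vec r)$, with respect to Hausdorff measure of dimension $d(\vec a,\vec r)$, is $C\,Z(\vec\beta)$. Here $C>0$ depends only on $\vec a$ and the multiset of Betti numbers. On the stratum, the joint density of the particles is proportional to the integrand in \eqref{eq:Z}.
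\end{prop}

\begin{proof}
We use the singular value decomposition of a complex \cite{BHSSS}. The space $A_i$ is the orthogonal sum of $\operatorname{im}d_{i+1}$, $(\ker d_i)^\perp$ and a space of dimension $\beta_i$. These have orthonormal bases $(u_{i+1,j})$, $(v_{ij})$ and $(w_{il})$ such that
\[d_i=\sum_j\sigma_{ij}u_{ij}v_{ij}^T.\]
The group $G=\prod O(a_i)$ acts isometrically on the stratum. If each map has distinct nonzero singular values, the stabilizer of this normal form is $G_0=\{\pm1\}^{\sum r_i}\times\prod O(\beta_i)$. So $G/G_0$ and the ordered singular values parametrize the stratum bijectively, apart from a null set.

We compute the Jacobian at the normal form. The infinitesimal rotations $X=xy^T-yx^T$, for pairs $x,y$ of basis vectors in the same $A_i$, are orthonormal for a bi-invariant metric on $G$. Pairs of $w$'s span the Lie algebra of $G_0$. The other pairs give the following tangent vectors $Xd-dX$.
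\begin{itemize}
\item The pair $(v_{ij},w_{il})$ gives $-\sigma_{ij}u_{ij}w_{il}^T$, and $(u_{ij},w_{i-1,l})$ gives $-\sigma_{ij}w_{i-1,l}v_{ij}^T$.
\item The pair $(v_{ij},u_{i+1,k})$ gives $\sigma_{i+1,k}v_{ij}v_{i+1,k}^T-\sigma_{ij}u_{ij}u_{i+1,k}^T$.
\item The pairs $(v_{ij},v_{ik})$ and $(u_{ij},u_{ik})$ give
\[-\sigma_{ij}u_{ij}v_{ik}^T+\sigma_{ik}u_{ik}v_{ij}^T\quad\text{and}\quad\sigma_{ik}u_{ij}v_{ik}^T-\sigma_{ij}u_{ik}v_{ij}^T,\]
which span a parallelogram of area $|\sigma_{ij}^2-\sigma_{ik}^2|$.
\end{itemize}
Varying $\sigma_{ij}$ gives $u_{ij}v_{ij}^T$. Apart from the two sides of each parallelogram, these vectors involve disjoint sets of matrix entries. The Jacobian is therefore
\[\prod_i\Bigl(\prod_j\sigma_{ij}^{\beta_{i-1}+\beta_i}\prod_{j,k}(\sigma_{ij}^2+\sigma_{i+1,k}^2)^{1/2}\prod_{j<k}|\sigma_{ij}^2-\sigma_{ik}^2|\Bigr)=\prod_iD_*(z^{(i)})^{1/2}.\]
Finally $e^{-\sigma^2/2}d\sigma=\frac12\mu(dx)$ for $x=\pm\sigma^2$. Thus $C$ is the Gaussian normalizing constant times $4^{-\sum r_i}\prod\vol O(a_i)/\vol O(\beta_i)$, and $2\sum r_i=\sum a_i-\sum\beta_i$.
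\end{proof}

\section{Random chain complexes of arbitrary length}\label{sec:general}

\subsection{The Betti vectors that occur}

\begin{theorem}\label{thm:general}
Let $n$ and $\vec a$ be arbitrary. For a feasible vector $\vec b$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\prob(\vec\beta=\vec b)>0$.
\item[(ii)] $\vec b$ minimizes $\sum b_i^2$ among feasible vectors.
\item[(iii)] $\sum_i(b_i-t)_+=\Phi(t)$ for every integer $t\ge0$.
\end{enumerate}
The values taken by $\beta_i$ with positive probability are exactly $\lfloor\theta_i\rfloor$ and $\lceil\theta_i\rceil$.
\end{theorem}

We begin with some preparation. Regard $r_i$ as a weight on the edge $\{i-1,i\}$ of the path $0,1,\dots,n$. Call $\vec b\ge0$ \emph{fractionally feasible} if $b_i=a_i-r_i-r_{i+1}$ for nonnegative real weights.

For such a vector, $a(I)-b(I)$ is the total weight of the ordered adjacent pairs $(j,k)$ with $j\in I$. Likewise $a(N(I))-b(N(I))$ is the total weight of those with $k\in N(I)$. The first family is contained in the second, so
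\begin{equation}\label{eq:hall}
b(I)\ge\delta(I),\qquad\text{and hence}\qquad\sum_i(b_i-t)_+\ge\Phi(t).
\end{equation}
Call $I$ \emph{tight} if $b(I)=\delta(I)$. The same count shows that $I$ is tight if
\begin{enumerate}
\item[(a)] $b_k=0$ for all $k\in N(I)$, and
\item[(b)] $j\in I$ whenever an edge $\{j,k\}$ with $k\in N(I)$ has positive weight.
\end{enumerate}

A \emph{progression} is a set $\{i,i+2,\dots,j\}$. The maximal progressions in a set $I$ partition it, and their neighborhoods are disjoint. So $\delta$ is additive over them. By \eqref{eq:hall}, $I$ is tight if and only if each of them is tight.

\begin{lemma}[Exchange Lemma]\label{lem:exchange}
If $\vec b$ minimizes $\sum b_i^2$ among feasible vectors, then for each integer $t\ge0$ there is a tight set $I$ with $\{b>t\}\subseteq I\subseteq\{b\ge t\}$. If $\vec b$ minimizes it among fractionally feasible vectors, then $\{b>t\}$ is tight for each real $t\ge0$.
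\end{lemma}

\begin{proof}
Take $\epsilon=1$ in the first case, and let $\epsilon>0$ be arbitrarily small in the second. Write $i\to j$ if $|i-j|=2$ and the edge from $(i+j)/2$ to $j$ has positive weight. Let $I$ consist of $\{b>t\}$ and all degrees reachable from it by arrows. Then (b) holds.

Suppose that $j\in I$ and $b_j\le t$. A shortest chain $i\to\dots\to j$ with $b_i>t$ is monotone. Alternately add and subtract $\epsilon$ on the edges from $i$ to $j$. Only positive weights decrease, and the effect on $\vec b$ is to move $\epsilon$ from $b_i$ to $b_j$. The sum of squares changes by $2\epsilon(b_j-b_i+\epsilon)$, so $b_j\ge b_i-\epsilon$. In the first case this gives $b_j\ge t$. In the second it is a contradiction, so $I=\{b>t\}$.

It remains to prove (a). Suppose that $k\in N(I)$ and $b_k>0$. Take a shortest chain, possibly of length zero, from some $i$ with $b_i>t$ to a neighbor $j$ of $k$. By minimality, $k$ does not lie between $i$ and $j$. Change the weights from $i$ to $j$ as before, and also add $\epsilon$ on $\{j,k\}$. This lowers $b_i$ and $b_k$ by $\epsilon$ and leaves the other entries unchanged, a contradiction.
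\end{proof}

\begin{lemma}\label{lem:maxmin}
Let $E$ be the set of all degrees of one parity. Suppose that $x\in\R^E$ satisfies $x(I)\ge\delta(I)$ for all $I\subseteq E$, with equality for $I=\{x>t\}$ for every real $t\ge0$. Then $\theta_i=(x_i)_+$ for all $i\in E$.
\end{lemma}

\begin{proof}
Let $t=(x_i)_+$ and $T=\{x>t\}$. Given $I\subseteq E$ containing $i$, take $J=I\cap T$, which omits $i$. Since $N(I\cup T)=N(I)\cup N(T)$ and $N(J)\subseteq N(I)\cap N(T)$,
\[\delta(I)-\delta(J)\le\delta(I\cup T)-\delta(T)\le x(I\setminus T)\le t\,|I\setminus J|.\]
Thus $\theta_i\le t$. If $t>0$, then $I=\{x\ge t\}$ equals $\{x>t-\epsilon\}$ for small $\epsilon$, so $x(I)=\delta(I)$. Every $J\subseteq I$ then satisfies $\delta(I)-\delta(J)\ge x(I\setminus J)\ge t|I\setminus J|$. Thus $\theta_i\ge t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Lemma \ref{lem:squares} gives the equivalence of (i) and (ii). If (ii) holds, the set $I$ from the Exchange Lemma satisfies
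\begin{equation}\label{eq:attain}
\sum_i(b_i-t)_+=b(I)-t|I|=\delta(I)-t|I|\le\Phi(t),
\end{equation}
and (iii) follows from \eqref{eq:hall}. Conversely, $x^2=x+2\sum_{t\ge1}(x-t)_+$ for integers $x\ge0$, so (iii) and \eqref{eq:hall} imply (ii).

Now take a fractionally feasible minimizer, with weights $\rho_i$. By the two lemmas, applied to each parity class, this minimizer is $\vec\theta$. The computation \eqref{eq:attain} shows that $\vec\theta$ satisfies (iii). It also shows that the maximum defining $\Phi(t)$ is attained by $\{\theta>t\}$ and, when $t>0$, by $\{\theta\ge t\}$.

Suppose that a feasible $\vec b$ satisfies (iii), and that $I$ attains $\Phi(t)$ for an integer $t\ge0$. Then $b(I)-t|I|\ge\sum_i(b_i-t)_+$, which forces $b\ge t$ on $I$ and $b\le t$ off $I$. Taking $t=\lceil\theta_i\rceil$ and $I=\{\theta>t\}$ gives $b_i\le\lceil\theta_i\rceil$. Taking $t=\lfloor\theta_i\rfloor$ and $I=\{\theta\ge t\}$ gives $b_i\ge\lfloor\theta_i\rfloor$ when $t>0$; when $t=0$ this is trivial.

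To see that both values occur, let $u$ be uniform on $(0,1)$ and set
\begin{equation}\label{eq:round}
r_i=\lfloor\rho_i+u\rfloor\quad(i\text{ even}),\qquad r_i=\lceil\rho_i-u\rceil\quad(i\text{ odd}).
\end{equation}
These are nonnegative integers. The errors $r_i-\rho_i$ have mean zero, and they lie in $(u-1,u]$ for even $i$ and in $[-u,1-u)$ for odd $i$. So $b_i=a_i-r_i-r_{i+1}$ has mean $\theta_i$ and belongs to $\{\lfloor\theta_i\rfloor,\lceil\theta_i\rceil\}$. In particular $\vec b$ is feasible. For integer $t\ge0$, the function $(x-t)_+$ is affine between consecutive integers, so $\sum(b_i-t)_+$ has mean $\sum(\theta_i-t)_+=\Phi(t)$. By \eqref{eq:hall}, $\vec b$ satisfies (iii) for almost every $u$. Since $b_i$ has mean $\theta_i$, both roundings are attained by vectors satisfying (iii).
\end{proof}

\begin{corollary}\label{cor:law}
Almost surely $\vec\beta$ minimizes every $L_p$ norm, $1\le p\le\infty$, among feasible vectors, and exactly $\Phi(t)-\Phi(t+1)$ of its entries exceed each integer $t\ge0$. For a Gaussian complex, $\prob(\vec\beta=\vec b)$ is proportional to $Z(\vec b)$ on the set of feasible vectors satisfying \textup{(iii)}.
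\end{corollary}

\begin{proof}
On the nonnegative integers, $x^p$ is a nonnegative combination of the functions $(x-t)_+$, $t=0,1,\dots$. So (iii) and \eqref{eq:hall} give the claim for finite $p$, and $p=\infty$ follows by a limit. Subtracting consecutive cases of (iii) gives the count. The multiset of Betti numbers is therefore deterministic, and the constant in Proposition \ref{prop:volume} cancels.
\end{proof}

\subsection{An algorithm}

\begin{prop}
The vector $\vec\theta$, and a rank vector maximizing $d(\vec a,\vec r)$, can be computed with $O(n)$ arithmetic operations, comparisons and roundings.
\end{prop}

\begin{proof}
Let $E=\{p,p+2,\dots,e\}$ be a parity class and put $S_k=\sum_{j\le k}(-1)^{j-p}a_j$. For $k=p-1,p+1,\dots,e+1$, draw the vertical segment $\{k\}\times[S_k,S_{k-1}]$. Take the shortest polygonal path that meets these segments in order, starting at the top of the first and ending at the bottom of the last. The funnel algorithm \cite{LP} computes such a path in linear time. Let $y_k$ be its height at $k$, and put $x_i=y_{i+1}-y_{i-1}$ for $i\in E$.

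For a progression $I=\{i,\dots,j\}\subseteq E$ we have
\[x(I)=y_{j+1}-y_{i-1}\ge S_{j+1}-S_{i-2}=\delta(I).\]
The slope of a shortest path can increase only at the top of a segment, and decrease only at the bottom. So equality holds for every maximal progression in $\{x>t\}$. Lemma \ref{lem:maxmin} gives $\theta_i=(x_i)_+$.

Now compute $\rho_0=0$ and $\rho_{i+1}=a_i-\theta_i-\rho_i$. Round $\rho_i$ down for even $i$ and up for odd $i$. The result agrees with \eqref{eq:round} for all small $u>0$, so it maximizes the dimension.
\end{proof}

\subsection{Total homology}

\begin{theorem}\label{thm:chi}
Almost surely $\sum\beta_i=|\chi|+2\min(\delta_{\rm even},\delta_{\rm odd})$. This equals $|\chi|$ if $\vec a$ is unimodal, or if $n\le6$ and \eqref{eq:local} holds. For every $n\ge7$ there are positive dimensions satisfying \eqref{eq:local} for which it exceeds $|\chi|$.
\end{theorem}

\begin{proof}
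By \eqref{eq:hall}, the even Betti numbers sum to at least $\delta_{\rm even}$ and the odd ones to at least $\delta_{\rm odd}$. The total is almost surely $\Phi(0)=\delta_{\rm even}+\delta_{\rm odd}$, so both bounds are attained. Hence $\chi=\delta_{\rm even}-\delta_{\rm odd}$, and the formula follows.

Suppose that both maxima are positive. Then the tight set $\{\theta>0\}$ contains a maximal progression $I$ of even degrees and a maximal progression $J$ of odd degrees. Both are tight, so $\delta(I),\delta(J)>0$. No two elements of $\{\theta>0\}$ are adjacent, since increasing the weight between them would lower $\sum\theta_i^2$. Consequently the intervals spanned by $I$ and $J$ are disjoint and at distance at least $3$.

Condition \eqref{eq:local} says that $\delta\le0$ on singletons. Under it both intervals have length at least $2$, and so $n\ge2+3+2=7$.

Suppose instead that $a_0\le\dots\le a_k\ge\dots\ge a_n$. A progression lying strictly below $k$ has $\delta\le0$, because $a_i\le a_{i+1}$ for each of its elements. The same holds, symmetrically, above $k$. So both intervals contain $k$, a contradiction.

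For $n\ge7$ take
\[\vec a=(3,3,3,1,1,3,3,3,\underbrace{1,\dots,1}_{n-7}).\]
This satisfies \eqref{eq:local}, while $\delta(\{0,2\})=2$ and $\delta(\{5,7\})\ge1$.
\end{proof}

\section{Gaussian complexes with spaces of equal dimension}\label{sec:equal}

In this section the complex is Gaussian, $n=2L$, and every $a_i=m=q(L+1)+s$ with $0\le s\le L$. For an $s$-element set $S\subseteq\{0,\dots,L\}$, put
\begin{equation}\label{eq:ranks}
r_{2k}=kq+|S\cap[0,k)|,\qquad r_{2k-1}=m-kq-|S\cap[0,k)|.
\end{equation}
These formulas include $r_0=r_{n+1}=0$. They give $\beta_{2k}=q+1$ for $k\in S$, $\beta_{2k}=q$ for $k\notin S$, and no odd homology. The even entries of any feasible vector sum to at least $\chi=m$. So by Lemma \ref{lem:squares} these are exactly the Betti vectors of positive probability, as found in \cite{AK}.

Write $Z(S)$ for the corresponding integral \eqref{eq:Z}. By Corollary \ref{cor:law}, $\prob(S)$ is proportional to $Z(S)$. Transposing all the maps shows that this law is invariant under the reflection $k\mapsto L-k$.

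\subsection{A correlation inequality}

Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. We use the \emph{four functions theorem} of Ahlswede and Daykin \cite{AD}, in its continuous form \cite[Theorem 2.1]{KR}. It states that if nonnegative measurable functions on a product of real intervals satisfy
\[f_1(z)f_2(z')\le f_3(z\vee z')f_4(z\wedge z')\quad\text{for all }z,z',\]
then $\int f_1\int f_2\le\int f_3\int f_4$ for any product of $\sigma$-finite measures.

We combine it with the known inequality (compare \cite{KR,BKM})
\begin{equation}\label{eq:mtp}
D(z)D(z')\le D(z\vee z')D(z\wedge z').
\end{equation}
This can be checked one pair $j<k$ at a time. Up to exchanging $z$ and $z'$, the only nontrivial case is $z_j>z_j'>z_k'>z_k$, and there
\[(z_j-z_k')(z_j'-z_k)-(z_j-z_k)(z_j'-z_k')=(z_j-z_j')(z_k'-z_k)>0.\]

\subsection{Fixed dimension and large length}

\begin{theorem}\label{thm:long}
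Fix $m\ge1$ and put $p=\lfloor m/2\rfloor$. For a Gaussian complex of even length $n\ge2m$ with every $a_i=m$, let $h_1<\dots<h_m$ be the degrees with nonzero homology. As $n\to\infty$, the vectors
\[(h_1,\dots,h_p)\quad\text{and}\quad(n-h_m,\dots,n-h_{m-p+1})\]
converge jointly in law to two independent, identically distributed vectors with exponential tails. If $m$ is odd, then $h_{p+1}/n$ converges jointly with them to an independent uniform variable on $[0,1]$.
\end{theorem}

Between $h_r$ and $h_{r+1}$ the ranks alternate between $m-r$ and $r$. We measure the weight of such a stretch by a transfer operator. Let
\[X_r=\{x_1>\dots>x_r>0\},\qquad Y_r=\{0>y_1>\dots>y_r\},\]
each with the measure $\mu^r$. For $r=0$ these are single points of mass one. For $0\le r\le m$, let $K_r:L^2(Y_{m-r})\to L^2(X_r)$ have kernel $D(x,y)^{1/2}$. This kernel is positive and square integrable. Put
\[T_r=K_rK_r^*,\qquad\lambda_r=\|T_r\|=\|K_r\|^2.\]
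Reversing the signs and the order of the particles identifies $K_{m-r}$ with $K_r^*$, so $\lambda_{m-r}=\lambda_r$.

\begin{lemma}\label{lem:concave}
For $1\le r\le m-1$ we have $\lambda_{r-1}\lambda_{r+1}<\lambda_r^2$.
\end{lemma}

\begin{proof}
The trace of $T_r^\ell$ is an integral over $2\ell$ blocks of particles arranged in a cycle, alternately in $X_r$ and $Y_{m-r}$. There is one factor $D(x,y)^{1/2}$ for each edge of the cycle.

In $\tr T_{r+1}^\ell$, write each positive block as $(\xi,u,w^+)$ and each negative block as $v$. In $\tr T_{r-1}^\ell$, write them as $u$ and $(w^-,v,\eta)$. In both cases $u$ has $r-1$ coordinates and $v$ has $m-r-1$. Fix the scalars $\xi,w^+>0$ and $w^-,\eta<0$ in every block. Define functions $f_1,f_2,f_3,f_4$ of all the $u$'s and $v$'s as the products, over the edges of the cycle, of the square roots of
\[D(\xi,u,w^+,v),\quad D(u,w^-,v,\eta),\quad D(u,w^+,v,\eta),\quad\frac{\xi}{\xi-w^-}D(\xi,u,w^-,v),\]
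respectively.

We check the hypothesis of the four functions theorem on each edge. For $z=(u,w^+,v)$ and $z'=(u',w^-,v')$,
\begin{align*}
D(\xi,z)D(z',\eta)&=D(z)D(z')\prod_j(\xi-z_j)_+(z_j'-\eta)_+\\
&\le D(z\vee z',\eta)\cdot\frac{\xi}{\xi-w^-}D(\xi,z\wedge z').
\end{align*}
Here we used \eqref{eq:mtp}, the inequalities $z'\le z\vee z'$ and $z\ge z\wedge z'$, and, for $j=r$, the stronger bound $(\xi-w^+)_+\le\xi$. The $r$th coordinates of $z\vee z'$ and $z\wedge z'$ are $w^+$ and $w^-$, so this is the required inequality.

Apply the theorem and then integrate over the fixed scalars. We obtain
\[\tr T_{r+1}^\ell\,\tr T_{r-1}^\ell\le\tr T_r^\ell\,\tr(\tilde K\tilde K^*)^\ell,\]
where the kernel of $\tilde K$ is that of $K_r$ times $(x_1/(x_1-y_1))^{1/2}<1$. Taking $\ell$th roots and letting $\ell\to\infty$ gives $\lambda_{r+1}\lambda_{r-1}\le\lambda_r\|\tilde K\|^2$. Since $\tilde K$ is compact and has a positive kernel, there are nonnegative unit vectors $\phi,\phi'$ with
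\[\|\tilde K\|=\langle\phi,\tilde K\phi'\rangle<\langle\phi,K_r\phi'\rangle\le\|K_r\|.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
By symmetry and Lemma \ref{lem:concave}, $\lambda_r$ is maximal exactly for $r\in\{p,m-p\}$.

Let $g_r$ be the number of even degrees strictly between $h_r$ and $h_{r+1}$, where $h_0=-2$ and $h_{m+1}=n+2$. The possible gap vectors $g=(g_0,\dots,g_m)$ are all nonnegative integer vectors with sum $G=L+1-m$.

For $1\le r\le m$, let $K'_r:L^2(Y_{m-r})\to L^2(X_{r-1})$ have kernel $D(x,0,y)^{1/2}$, and put $U_r=K_r'K_r^*$. In \eqref{eq:Z}, the degrees $2k$ and $2k+1$ together contribute $U_r$ if $2k=h_r$, and $T_r$ if $h_r<2k<h_{r+1}$. There is no degree $n+1$, so we choose a positive constant function $\psi$ on $X_m$ with $K_m^*\psi=1$. Then, in $L^2(X_0)=\R$,
\[Z(S)=T_0^{g_0}U_1T_1^{g_1}\cdots U_mT_m^{g_m}\psi=\gamma(g)\prod_r\lambda_r^{g_r},\]
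where $\gamma(g)$ is the same operator expression with $T_r/\lambda_r$ in place of $T_r$.

Each $T_r$ is compact and positive semidefinite, and has a positive kernel. By the Perron--Frobenius theorem \cite[Theorem XIII.43]{RS}, $\lambda_r$ is a simple eigenvalue with a positive eigenfunction. So the powers of $T_r/\lambda_r$ converge in norm to the projection onto that function. Thus $\gamma$ extends continuously to the compact space $(\Z_{\ge0}\cup\{\infty\})^{m+1}$. Every operator involved preserves strict positivity, so $\gamma$ is bounded above and below by positive constants. Dividing by $\lambda_p^G$, we find that the probability of $g$ is proportional to
\begin{equation}\label{eq:gaps}
\gamma(g)\prod_{r\notin\{p,m-p\}}(\lambda_r/\lambda_p)^{g_r}.
\end{equation}

Call $g_p$ and $g_{m-p}$ central, and fix the other gaps. If $m$ is even, the single central gap is determined and tends to infinity. So \eqref{eq:gaps} converges to its value at $g_p=\infty$.

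If $m$ is odd, there are $G-O(1)$ choices for the two central gaps, and never more than $G+1$. For any fixed $B$, at most $2B$ of these choices have a central gap smaller than $B$. For $t\in[0,1]$, sum \eqref{eq:gaps} over the choices with $g_p\le tG$ and divide by $G+1$. The result converges to $t$ times the value of \eqref{eq:gaps} at $g_p=g_{p+1}=\infty$.

In both cases the geometric factors in \eqref{eq:gaps} let us sum over the noncentral gaps by dominated convergence. These gaps therefore converge in law, and the limit has exponential tails. For odd $m$, the ratio $g_p/G$ is asymptotically uniform and independent of them. An infinite central gap inserts a rank-one projection into $\gamma$, so the limiting weight is a function of the left gaps times a function of the right gaps. The two sides are thus independent in the limit, and by reflection they have the same law. The theorem follows from $h_j=2(g_0+\dots+g_{j-1}+j-1)$.
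\end{proof}

\subsection{Fixed length and large dimension}

\begin{theorem}\label{thm:wide}
Fix an even $n\ge2$. There is $c>0$ such that, for all large $m$, the following holds with probability at least $1-e^{-cm}$ for a Gaussian complex with every $a_i=m$. The even degrees with Betti number $q+1$ are the first $s_1$ and the last $s_2$ even degrees, where $\{s_1,s_2\}=\{\lfloor s/2\rfloor,\lceil s/2\rceil\}$. If $s$ is odd, the two choices are equally likely.
\end{theorem}

From now on $m$ is large in terms of $n$; in particular $q\ge m/(n+2)$. Put $\alpha=(4n+8)^{-2}$. Let $Z^\circ(S)$ be the integral \eqref{eq:Z} with every particle restricted to $\alpha m\le|x|\le9m$.

\begin{lemma}\label{lem:window}
For large $m$ and every $S$, we have $Z^\circ(S)\ge Z(S)/2$.
\end{lemma}

\begin{proof}
For $R\ge r$, the squared singular values of an $r\times R$ standard Gaussian matrix have density proportional to $W_R(x)=D(x)\prod x_j^{(R-r)/2}$ with respect to $\mu^r$. By \cite[Theorem II.13]{DS}, for $t>0$ each of the events
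\[\sigma_{\min}<\sqrt R-\sqrt r-t,\qquad\sigma_{\max}>\sqrt R+\sqrt r+t\]
has probability at most $e^{-t^2/2}$.

Reweighting $W_R$ by an increasing function $g>0$ does not raise the probability of a decreasing event $E$. This follows from \eqref{eq:mtp} and the four functions theorem, applied to $1_EgW_R$, $W_R$, $gW_R$, $1_EW_R$. The same holds with ``increasing'' and ``decreasing'' exchanged, by swapping the last two functions.

Fix $i$, and condition on $S$ and on the particles of all maps except $d_i$. Put $r=r_i$ and $b=\beta_{i-1}+\beta_i$, so that $b\ge q$ and $r+b\le m$. By Proposition \ref{prop:volume}, the squared singular values of $d_i$ have density proportional to
\[W_{r+b}(x)\prod_{j,y}(x_j+|y|)^{1/2}=W_{2m-r}(x)\prod_{j,y}(1+|y|/x_j)^{1/2},\]
where $y$ runs over the particles of $d_{i-1}$ and $d_{i+1}$. The first product is increasing in $x$ and the second is decreasing. Moreover
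\[\sqrt{r+b}-\sqrt r\ge\frac q{2\sqrt m}\ge2\sqrt{\alpha m},\qquad\sqrt{2m-r}+\sqrt r\le2\sqrt m.\]
So the probability that $d_i$ has a nonzero singular value outside $[\sqrt{\alpha m},3\sqrt m]$ is at most $e^{-\alpha m/2}+e^{-m/2}$. Sum this over the $n$ maps.
\end{proof}

A \emph{step at $k$}, where $1\le k\le L$, is a pair $(S_+,S_-)$ of $s$-element sets such that $S_-$ is obtained from $S_+$ by replacing $k-1$ with $k$. Its \emph{ratio} is $Z(S_+)/Z(S_-)$. Passing from $S_+$ to $S_-$ lowers $r_{2k}$ by one, raises $r_{2k-1}$ by one, and changes no other rank.

\begin{lemma}\label{lem:step}
There is $c=c(n)>0$ such that, for large $m$, the following holds. If $R$ is the ratio of any step at $k$, and $R'$ is the ratio of any step at $l<k$, then $R\le e^{-cm}R'$.
\end{lemma}

\begin{proof}
Let the steps be $(S_+,S_-)$ and $(S_+',S_-')$, and put $\kappa=(1-\alpha/18)^{q-L}$. By Lemma \ref{lem:window} it is enough to prove
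\begin{equation}\label{eq:four}
Z^\circ(S_+)Z^\circ(S'_-)\le\kappa^{3/2}Z^\circ(S'_+)Z^\circ(S_-).
\end{equation}

\emph{Aligning the complexes.} Put $\tau=2(k-l)$, and lower all degrees of the two unprimed complexes by $\tau$. The four complexes now have in common the degrees $0,\dots,n-\tau$ and the maps $d_1,\dots,d_{n-\tau}$. Both steps change the common maps $d_{2l-1}$ and $d_{2l}$.

By \eqref{eq:ranks}, for even $i\in[0,n-\tau]$ the rank of $d_i$ in $S_\pm$ exceeds its rank in $S'_\pm$ by some $e_i\ge q-L$. For odd $i\in[1,n-\tau+1]$, its rank in $S'_\pm$ exceeds its rank in $S_\pm$ by some $e_i\ge q-L$. The numbers $e_i$ do not depend on the sign.

We divide the particles into three kinds.
\begin{itemize}
\item \emph{Outer particles.} These include all particles of maps that are not common. In $S_\pm$ they also include the $e_i$ largest particles of each common $d_i$ with $i$ even. In $S'_\pm$ they also include the $e_i$ most negative particles of each common $d_i$ with $i$ odd.
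\item \emph{The mobile particle.} In $S_+$ and $S'_+$ this is the particle $w^+>0$ of $d_{2l}$ nearest to zero. In $S_-$ and $S'_-$ it is the particle $w^-<0$ of $d_{2l-1}$ nearest to zero.
\item \emph{Core particles.} These are the rest. Each common map has equally many of them in all four complexes.
\end{itemize}
Fix one set of outer particles for both of $S_\pm$, another for both of $S'_\pm$, and the values $w^+$ and $w^-$, all with absolute values in $[\alpha m,9m]$. Let $f_1,f_2,f_3,f_4$ be the integrands for $S_+,S'_-,S'_+,S_-$, as functions of the core particles in the same range. We claim that $f_1,f_2,f_3,\kappa^{3/2}f_4$ satisfy the hypothesis of the four functions theorem. Applying the theorem and then integrating over the fixed particles gives \eqref{eq:four}.

\emph{The factor at one degree.} A degree that is not common contributes a constant, the same for both signs. So consider a common degree $i$. Let $z$ list the core particles of $d_i$ and $d_{i+1}$, positive ones first. In the degrees $2l-2$, $2l-1$, $2l$, insert one more coordinate, the \emph{slot}, between the positive and the negative ones. Its values in these three degrees are
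\[0,\ w^+,\ w^+\quad\text{for }S_+,S'_+,\qquad\qquad w^-,\ w^-,\ 0\quad\text{for }S_-,S'_-.\]
Let $b$ and $b'$ count the zeros of $z^{(i)}$ outside the slot, in the unprimed and primed complexes. These numbers do not depend on the sign, and $|b-b'|\le1$. In the three degrees with a slot we have $b=b'$, the values being $q,0,q$.

The factor $D_*(z^{(i)})$ equals $C\,D(z)\prod_jF(z_j)$ in $S_\pm$, and $C'D(z)\prod_jH(z_j)$ in $S'_\pm$, where
\[F(x)=|x|^b\prod_\xi(\xi-x)_+,\qquad H(x)=|x|^{b'}\prod_\eta(x-\eta)_+.\]
Here $\xi>0$ and $\eta<0$ run over the unprimed and the primed outer particles of $d_i$ and $d_{i+1}$, and powers of $|0|$ are read as $1$. There are at least $q-L$ particles $\xi$. The constants $C,C'$ depend on neither the core particles nor the sign.

\emph{Comparing the factors.} Let $z$ come from $S_+$ and $z'$ from $S'_-$. The slot, if there is one, is larger in $z$ than in $z'$. So $z\vee z'$ is a list for $S'_+$, and $z\wedge z'$ is a list for $S_-$. Inequality \eqref{eq:mtp} handles the factors $D$.

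For a core coordinate with $x=z_j$ and $y=z'_j$, we show that
\[F(x)H(y)\le H(x\vee y)F(x\wedge y).\]
This is an equality if $x\le y$. If $x>y$, it follows from two monotonicity statements on each of the intervals $\pm[\alpha m,9m]$. First, $\prod_\eta(x-\eta)_+$ is nondecreasing. Second, $|x|^{b-b'}\prod_\xi(\xi-x)_+$ is nonincreasing: it is continuous, and where it is positive its logarithmic derivative is at most
\[\frac1{\alpha m}-\frac{q-L}{18m}<0.\]

For a slot we have $x-y\ge\alpha m$, and $0<\xi-y\le18m$ for every $\xi$. Hence $(\xi-x)_+\le(1-\alpha/18)(\xi-y)$. Since $b=b'$ here, we get
\[F(x)H(y)\le\kappa\,H(x)F(y).\]
There are three slots. Multiplying over all degrees and taking square roots proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wide}]
Reflection turns a step at $l$ with ratio $R'$ into a step at $L+1-l$ with ratio $1/R'$. So by Lemma \ref{lem:step}, the ratios of any steps at $k$ and $l$ satisfy
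\begin{equation}\label{eq:pair}
RR'\le e^{-cm}\qquad\text{whenever }k+l>L+1.
\end{equation}

Suppose that $S$ is not of the form in the theorem. Then there are $i\in S$ and $j\notin S$ with $|j-L/2|>|i-L/2|$. By reflection we may assume $j>L/2$, so that $j>i$ and $i+j>L$. Let $\tilde S=(S\setminus\{i\})\cup\{j\}$.

We can pass from $S$ to $\tilde S$ using exactly one step at each of $i+1,\dots,j$. To do so, move the largest element of $S\cap[i,j)$ to $j$, then move the next largest to the place just vacated, and so on. Let $R_k$ be the ratio of the step at $k$. Since $i+j+1>L+1$, inequality \eqref{eq:pair} gives
\[\prob(S)^2\le\left(\frac{Z(S)}{Z(\tilde S)}\right)^2=\prod_{k=i+1}^jR_kR_{i+j+1-k}\le e^{-cm}.\]
There are at most $2^{L+1}$ sets $S$, so the bound follows after decreasing $c$. When $s$ is odd, the two remaining sets are reflections of each other, and so are equally likely.
\end{proof}

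\section{Questions}

\begin{itemize}
\item Theorems \ref{thm:long} and \ref{thm:wide} each keep one parameter fixed. What is the law of the Betti vector when $m$ and $n$ grow together, for instance proportionally?

\item Fix the length and let unequal dimensions grow. For which $\vec a$ does the Gaussian law concentrate on a single rounding of $\vec\theta$, and on which one?

\item The ratios $\lambda_r/\lambda_{\lfloor m/2\rfloor}$ govern how far homology reaches into a long complex. How do they behave as $m\to\infty$?
\end{itemize}

\end{document}
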